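\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\def\cT{\mathcal{T}}
\def\cD{\mathcal{D}}
\def\cG{\mathcal{G}}
\def\cAqn{\mathcal{A}_q^n}
\def\vx{\mathbf{x}}
\def\vy{\mathbf{y}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\avg}{avg}

\begin{document}
\title{Sharp Message Sizes for Identification over Permutation Channels with Block Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study identification over $l$ uses of the $q$-ary uniform permutation channel of block length $n$ with noiseless block-wise feedback, for fixed $q,l\ge2$ and $n\to\infty$. Sarkar and Dey showed that the largest message size $M$ can be doubly exponential in $n$, with bounds on $\log M$ that differ by an exponential factor. For deterministic encoders and fixed error probabilities with $0<\lambda_2<1-\lambda_1$, we prove that $\log M\sim\frac{\lambda_2}{1-\lambda_1}T^{l-1}\log N$, where $N$ is the number of types and $T$ is the largest size of a type class. We also find the leading constant for encoders that mix $o(N^{(l+1)/2})$ deterministic strategies. For unrestricted encoders we find the order, which is $Nq^{n(l-1)}$. We then keep $\lambda_1$ fixed and let $\lambda_2$ decay polynomially. There is a sharp threshold at each of the values $\lambda_2=(1-\lambda_1)^2N^{-j}$, $1\le j<l$, where $\log M$ drops by an exponential factor. A further sharp threshold, at $2(1-\lambda_1)^2N^{1/2-l}$, decides whether $M$ can exceed the transmission size $N^l$ by an unbounded factor. Finally, we find the leading constant of the largest $\log M$ for which deterministic decoders can achieve $\lambda_1+\lambda_2<1$.
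\end{abstract}

\section{Introduction}

A uniform permutation channel receives a block of $n$ symbols from a $q$-ary alphabet and delivers them in a uniformly random order. Only the type of the block survives. If $N$ denotes the number of types, then $l$ blocks carry $N^l$ messages without error, a number that is polynomial in $n$.

In identification, the receiver only tests whether one message of its own choice was sent. Ahlswede and Dueck showed that a discrete memoryless channel of positive capacity then supports doubly exponentially many messages~\cite{AD}. They also showed that with feedback, the channel noise serves as common randomness and can increase the second-order exponent~\cite{ADf}.

Sarkar and Dey~\cite{SD} introduced identification over permutation channels. Without feedback, they found that the logarithm of the message size is only polynomial in $n$. When the encoder sees each received block before it sends the next, they proved the following.

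\begin{proposition}[{\cite[Theorem 3]{SD}}]\label{prop:SD}
With block-wise feedback over $l$ blocks and $0<R<1-2/l$, deterministic codes identify $2^{q^{Rnl}}$ messages with no Type-I error and vanishing Type-II error. Every code whose two error probabilities sum to less than $1$ has fewer than $2^{q^{nl}}$ messages.
\end{proposition}

We ask how far the two parts of Proposition~\ref{prop:SD} can be improved for fixed $l$. Our first result gives $\log M$ to within a factor $1+o(1)$ when the private randomness of the encoder is limited. For example, with two binary blocks, a deterministic encoder and fixed errors $0<\lambda_2<1-\lambda_1$, the optimal size satisfies
\[
\log M\sim\frac{\lambda_2}{1-\lambda_1}\sqrt{\frac{2}{\pi n}}\;2^n\log n .
\]
For unrestricted encoders we obtain the order of $\log M$ at fixed errors. We also treat Type-II errors that decay as a power of $n$, the regime of the soft converses in~\cite{SD}. Here the message size passes through a sequence of thresholds, which we locate with their constants. Between thresholds we obtain the leading constant in part of the range, and bounds within a constant or logarithmic factor elsewhere (Remark~\ref{rem:power}). Our last result replaces the exponent $q^{nl}$ in the converse by an asymptotically exact one.

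We now discuss the closest earlier work. Our codes follow the two-phase plan of~\cite{ADf,SD}. The use of error-correcting codes for identification goes back to Verd\'u and Wei~\cite{VW}, and algebraic geometry codes were used for the related task of universal hashing in~\cite{BJKS}. G\"unl\"u et al.~\cite{GKSS} applied Johnson bounds to identification codes built from constant-weight codes. Our converses adapt the counting arguments of Plotkin, Johnson and Elias (see~\cite{vL}) to adaptive encoders and arbitrary decoders. Second-order coding rates for identification with feedback, which concern $\log\log M$, are studied in~\cite{MDJ}. Noisy permutation channels without feedback are studied in~\cite{SDn}. For noiseless channels without feedback, the bounds of Alon~\cite{Alon} and of Mande and de Wolf~\cite{MdW} give the dependence of $\log M$ on the error up to a logarithmic factor. Our last threshold has a parallel in the threshold for cover-free families, recently determined in~\cite{HL,HZ}.

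Sec.~\ref{sec:model} describes the model and Sec.~\ref{sec:results} states the results. Sec.~\ref{sec:mod} turns a feedback code into a system of vectors, and Sec.~\ref{sec:sys} bounds the size of such systems. Sec.~\ref{sec:con} gives the constructions. The four theorems are proved in Secs.~\ref{sec:p1}--\ref{sec:p4}, and Sec.~\ref{sec:end} concludes.

\section{Problem Statement}\label{sec:model}

Throughout, $q\ge2$ and $l\ge2$ are fixed and $n\to\infty$. We write $[m]=\{1,\dots,m\}$. The symbol $\log$ denotes the binary logarithm and $\|\cdot\|$ the Euclidean norm.

\subsection{Types}

Let $\mathcal A_q$ be an alphabet of size $q$. Let $\cT_1,\dots,\cT_N$ be the type classes in $\cAqn$, where $N=\binom{n+q-1}{q-1}$, and fix representatives $\vx_t\in\cT_t$. On an input of type $t$, the channel outputs a uniform element of $\cT_t$, independently of the past. Put
\[
T=\max_t|\cT_t|,\qquad G=q^n/T .
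\]
By Stirling's formula, the class with symbol counts $n/q+v_1,\dots,n/q+v_q$ has size
\[
(1+o(1))\,\frac{q^{n+q/2}}{(2\pi n)^{(q-1)/2}}\exp\Big(-\frac{q}{2n}\sum_a v_a^2\Big),
\]
uniformly for $|v_a|\le\sqrt n$. A most balanced type has the largest class. Hence $T\sim q^{n+q/2}(2\pi n)^{-(q-1)/2}$ and $G=\Theta(\sqrt N)$. We use two further facts.
\begin{enumerate}[({T}1)]
\item For every $\delta>0$ there is $c_\delta>0$ such that, for large $n$, at least $c_\delta G$ types have $|\cT_t|\ge(1-\delta)T$.
\item Call a type \emph{large} if $|\cT_t|\ge N^{l+2}$. All but $O(1)$ types are large.
\end{enumerate}
Fact (T1) follows from the display above. For (T2), put $m_0=(q-1)(l+2)+1$. For all but $O(1)$ types, the most frequent symbol occurs $m$ times with $n/q\le m\le n-m_0$. For large $n$ such a class has size at least $\binom nm\ge\binom n{m_0}\ge N^{l+2}$.

\subsection{Identification codes with block-wise feedback}

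A \emph{strategy} specifies, for each $s\in[l]$, the $s$-th input block as a function of the received blocks $\vy^{(1)},\dots,\vy^{(s-1)}$.

\begin{definition}
An identification-feedback (IDF) code with $M$ messages assigns to each $i\in[M]$ an encoder, which is a probability distribution over strategies, and a decoding set $\cD_i\subseteq(\cAqn)^l$. Let $\lambda_{i\to j}$ be the probability that the received blocks lie in $\cD_j$ when $i$ is sent. The code has errors $(\lambda_1,\lambda_2)$ if $\lambda_{i\to i}\ge1-\lambda_1$ for all $i$ and $\lambda_{i\to j}\le\lambda_2$ for all $i\ne j$.
\end{definition}

This is the model of~\cite{SD}, since a stochastic encoder can make all its random choices in advance. A \emph{$B$-encoder} gives positive probability to at most $B$ strategies. These strategies and their probabilities may depend on the message. Deterministic encoders have $B=1$, and an encoder that tosses $b$ coins has $B\le2^b$.

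Except in Theorem~\ref{thm:max}, $\lambda_1\in[0,1)$ is fixed. We write $M_B(\lambda_2)$ for the largest size of an IDF code with $B$-encoders and errors $(\lambda_1,\lambda_2)$. We write $M_\infty(\lambda_2)$ when the encoders are unrestricted. Transmitting a sequence of types shows that $M_1(\lambda_2)\ge N^l$. Implied constants may depend on all fixed parameters.

\section{Main Results}\label{sec:results}

We measure the Type-II error against the levels
\begin{equation}\label{eq:theta}
\theta_{l-1}=1-\lambda_1,\qquad
\theta_k=\frac{(1-\lambda_1)^2}{N^{\,l-1-k}}\quad(0\le k\le l-2).
\end{equation}
For given $k$ and $B$, we define the effective alphabet size
\begin{equation}\label{eq:A}
A=N\min\{1,\,G^k/B\}.
\end{equation}

\begin{theorem}[Encoders with limited randomness]\label{thm:B}
Fix $1\le k\le l-1$. Let $B=B_n$ and $\rho=\rho_n$ satisfy $\limsup\rho<1$ and $\rho A\to\infty$.
\begin{enumerate}[(i)]
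\item Converse: $\log M_B(\rho\theta_k)\le(1+o(1))\,\rho BT^k\log A$.
\item Achievability I: $\log M_B(\rho\theta_k)\ge(1-o(1))\,\rho BT^k\log(\rho A)$.
\item Achievability II: If $\rho\sqrt A\to\infty$, then the converse is attained:
\[
\log M_B(\rho\theta_k)\sim\rho BT^k\log A .
\]
\end{enumerate}
\end{theorem}

Take $k=l-1$ and fixed errors with $0<\lambda_2<1-\lambda_1$. For every $B=o(N^{(l+1)/2})$, the theorem gives
\begin{equation}\label{eq:fixed}
\log M_B(\lambda_2)\sim\frac{\lambda_2}{1-\lambda_1}\,B\,T^{l-1}\log\min\Big\{N,\frac{N^{(l+1)/2}}{B}\Big\}.
\end{equation}
Thus each of the first $\frac{l-1}2\log N$ private coin tosses asymptotically doubles $\log M$. The logarithmic factor then shrinks, and the next theorem shows that the gain saturates at $\frac{l+1}2\log N$ tosses.

\begin{theorem}[Unrestricted encoders]\label{thm:inf}
Fix $0\le k\le l-1$ and let $\limsup\rho<1$. Suppose that $\rho N\to\infty$ if $k\ge1$, and that $\rho\sqrt N\to\infty$ if $k=0$.
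\begin{enumerate}[(i)]
\item Achievability: $\log M_\infty(\rho\theta_k)=\Omega(\rho^2Nq^{nk})$.
\item Converse: $\log M_\infty(\rho\theta_k)=O\big(\rho^2\log(2/\rho)\,Nq^{nk}\big)$.
\end{enumerate}
\end{theorem}

At fixed errors, private randomness therefore multiplies $\log M$ by a factor of order $N^{(l+1)/2}/\log N$. We next locate the thresholds.

\begin{theorem}[Thresholds]\label{thm:thr}
Let $\rho,c>0$ be fixed.
\begin{enumerate}[(i)]
\item Let $0\le k\le l-2$. If $\rho<1$, then $\log M_\infty(\rho\theta_k)=\Theta(Nq^{nk})$. If $\rho>1$, then $\log M_1(\rho\theta_k)=\Omega(\theta_kT^{k+1})$, which is larger by a factor $q^{n-O(\log n)}$.
\item If $\rho<1$, then $M_1(\rho\theta_0)=\Theta(N^l)$.
\item Let $\lambda_2=c(1-\lambda_1)^2N^{1/2-l}$ and let $r\ge1$ be a fixed integer. Then $M_\infty(\lambda_2)$ is $O(N^{l+(r-1)/2})$ if $c<2\sqrt r$, and $\Omega(N^{l+(r-1)/2})$ if $c>r$. In particular,
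\[
M_\infty(\lambda_2)=\begin{cases}
\Theta(N^l),&c<2,\\
\Theta(N^{l+1/2}),&2<c<2\sqrt2,\\
\Theta(N^{l+1}),&3<c<2\sqrt3.
\end{cases}
\]
\end{enumerate}
\end{theorem}

The converse in Proposition~\ref{prop:SD} allows the sum of the errors to be arbitrarily close to $1$. Its asymptotically best form is as follows.

\begin{theorem}[The largest nontrivial code]\label{thm:max}
Let $M_{\max}$ be the largest size of an IDF code that has errors $(\lambda_1,\lambda_2)$ for some $\lambda_1+\lambda_2<1$. Put $V=\sum_t\log(|\cT_t|+1)$. Then
\[
(V-1-o(1))\,q^{n(l-1)}\le\log M_{\max}\le V q^{n(l-1)},
\qquad
V\sim\Big(\frac12+\dots+\frac1q\Big)\frac{\log e}{(q-1)!}\,n^q .
\]
\end{theorem}

We outline the proofs of the first three theorems. Cut the transmission just after the type of block $k+1$ has been chosen. The remaining blocks can convey one of $N^{l-1-k}$ values. We show that, whatever common randomness they use, they reduce the average overlap within a large group of messages by at best the factor $\theta_k$. What remains is a packing problem for nonnegative vectors, which are sparse if $B$ is small. In the other direction, the first $k$ blocks select a position of a long codeword, block $k+1$ carries the symbol at that position, and the remaining blocks carry a random tag.

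\begin{remark}\label{rem:power}
Let $\lambda_2=N^{-j-\tau}$, with an integer $0\le j\le l-2$ and fixed $0<\tau<1$, and put $k=l-1-j$. Theorem~\ref{thm:B} gives $\log M_1=\Theta(N^{-\tau}T^k\log N)$, with the exact constant when $\tau<1/2$. Theorem~\ref{thm:inf} gives $\log M_\infty=N^{1-2\tau}q^{nk}$ up to a factor $O(\log n)$. We do not determine the constant for $\tau\ge1/2$. Already for $l=2$ and $\lambda_1=0$, this asks for the best rate of long $N$-ary codes of relative distance $1-N^{-\tau}$.
\end{remark}

\section{From IDF Codes to Vector Systems}\label{sec:mod}

Fix $0\le k\le l-1$. A \emph{prefix} is a value of $(\vy^{(1)},\dots,\vy^{(k)})$. A \emph{node} is a prefix together with the type of block $k+1$. There are $Nq^{nk}$ nodes. Given an IDF code, let $Q_i$ be the distribution of the node when message $i$ is sent.

\begin{definition}
Unit vectors $z_1,\dots,z_M\in\mathbb R^X$ with nonnegative entries form a $(\rho,\Lambda)$ system if
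\begin{equation}\label{eq:sys}
\Big\|\sum_i\omega_iz_i\Big\|^2\le\Lambda\sum_i\omega_i^2+\rho\Big(\sum_i\omega_i\Big)^2
\qquad\text{for all }\omega_1,\dots,\omega_M\ge0 .
\end{equation}
\end{definition}

The vectors need not be distinct, and every subfamily of a system is a system. Condition~\eqref{eq:sys} replaces the pairwise intersection bound used for set systems in~\cite{SD}. A pairwise bound is not available here, because later blocks can separate two messages that have the same node distribution.

\begin{lemma}\label{lem:vec}
An IDF code with $M$ messages and errors $(\lambda_1,\rho\theta_k)$ yields a $(\rho,1/\theta_k)$ system $z_1,\dots,z_M$, with coordinates indexed by the nodes, such that $\supp z_i\subseteq\supp Q_i$.
\end{lemma}

\begin{IEEEproof}
Put $\lambda_2=\rho\theta_k$. We use square roots of probabilities, as in the cut-and-paste argument of~\cite{BYJKS}.

\emph{Case $k=l-1$.} Given the node $x$, the last block is uniform on its type class for every message. Let $a_j(x)$ be the fraction of that class which, together with the prefix of $x$, is accepted by decoder $j$. Then
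\begin{equation}\label{eq:last}
\lambda_{i\to j}=\sum_xQ_i(x)a_j(x).
\end{equation}
Put $\zeta_i=\sqrt{Q_ia_i}$, so that $\theta_k\le\|\zeta_i\|^2\le1$. For $i\ne j$, the Cauchy--Schwarz inequality gives
\[
\langle\zeta_i,\zeta_j\rangle=\sum_x\sqrt{Q_i(x)a_j(x)}\sqrt{Q_j(x)a_i(x)}\le\sqrt{\lambda_{i\to j}\lambda_{j\to i}}\le\lambda_2 .
\]
Hence, for $\omega_i\ge0$,
\begin{equation}\label{eq:zeta}
\Big\|\sum_i\omega_i\zeta_i\Big\|^2\le\sum_i\omega_i^2+\lambda_2\Big(\sum_i\omega_i\Big)^2 .
\end{equation}

\emph{Case $k\le l-2$.} Realize the $s$-th output as $\sigma_s\vx_{t_s}$, where $t_s$ is the input type and $\sigma_1,\dots,\sigma_l$ are independent uniform permutations. Put $\sigma=(\sigma_{k+1},\dots,\sigma_l)$ and $u=(t_{k+2},\dots,t_l)$. The variable $u$ takes $D=N^{l-1-k}$ values, and $\sigma$ is independent of the node $x$. The received blocks are a function of $(x,\sigma,u)$.

Let $Q_i(u|x,\sigma)$ be the conditional law of $u$ under message $i$, chosen arbitrarily if $Q_i(x)=0$. Let $\chi_i(x,\sigma,u)$ be the indicator of $\cD_i$. Define
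\[
f_i(x,\sigma,u)=\sqrt{Q_i(x)\,Q_i(u|x,\sigma)\,\chi_i(x,\sigma,u)},\qquad
\langle f,f'\rangle=\sum_x\mathbb E_\sigma\sum_uff' .
\]
As in the first case, $\langle f_i,f_i\rangle\le1$ and $\langle f_i,f_j\rangle\le\sqrt{\lambda_{i\to j}\lambda_{j\to i}}\le\lambda_2$ for $i\ne j$.

Let $a_i(x)=\mathbb E_\sigma\sum_uQ_i(u|x,\sigma)\chi_i(x,\sigma,u)$, and put $\zeta_i=a_i\sqrt{Q_i/D}$. Since $\sqrt v\ge v$ on $[0,1]$, we have $\mathbb E_\sigma\sum_uf_i\ge\sqrt{Q_i(x)}\,a_i(x)$. Cauchy--Schwarz over $(\sigma,u)$ now gives, for $\omega_i\ge0$,
\[
\Big\|\sum_i\omega_if_i\Big\|^2\ge\frac1D\sum_x\Big(\sum_i\omega_i\,\mathbb E_\sigma\sum_uf_i\Big)^2\ge\Big\|\sum_i\omega_i\zeta_i\Big\|^2 .
\]
So~\eqref{eq:zeta} holds again. By Jensen's inequality,
\[
\|\zeta_i\|^2=\frac1D\sum_xQ_i(x)a_i(x)^2\ge\frac{\lambda_{i\to i}^2}{D}\ge\theta_k .
\]

In both cases put $z_i=\zeta_i/\|\zeta_i\|$. Then $0\le\sqrt{\theta_k}\,z_i\le\zeta_i$ entrywise, so~\eqref{eq:zeta} implies~\eqref{eq:sys} with $\Lambda=1/\theta_k$.
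\end{IEEEproof}

\section{Well Separated Vector Systems}\label{sec:sys}

In this section $z_1,\dots,z_M\in\mathbb R^X$ is a $(\rho,\Lambda)$ system with $\rho>0$. The \emph{mass} of $z_i$ on a set $S$ of coordinates is $\sum_{x\in S}z_i(x)^2$. We repeatedly use
\begin{equation}\label{eq:binom}
\binom Xm\Big/\binom Wm\le\frac{(eX/m)^m}{(W/m)^m}=\Big(\frac{eX}W\Big)^m\qquad(1\le m\le W\le X).
\end{equation}

\begin{lemma}\label{lem:cap}
Let $0<\epsilon\le1$ and $|S|=m$. The number of vectors with mass at least $(1+\epsilon)\rho$ on $S$ is at most
$\frac{2\Lambda}{\epsilon\rho}\big(6/\sqrt\epsilon\big)^m$.
\end{lemma}

\begin{IEEEproof}
Put $\delta=\sqrt\epsilon/2$. By the usual volume bound, the unit sphere of $\mathbb R^S$ has a $\delta$-net of at most $(3/\delta)^m$ unit vectors. Assign each vector in question to a net point within distance $\delta$ of its normalized restriction to $S$.

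Suppose that the vectors indexed by $I$ are assigned to $v$. Each of them has $\langle z_i,v\rangle\ge\sqrt{(1+\epsilon)\rho}\,(1-\delta^2/2)$. Thus
\[
\Big\|\sum_{i\in I}z_i\Big\|^2\ge|I|^2(1+\epsilon)(1-\epsilon/4)\rho\ge|I|^2(1+\epsilon/2)\rho .
\]
By~\eqref{eq:sys}, $|I|\le2\Lambda/(\epsilon\rho)$.
\end{IEEEproof}

The next bound is the source of the exact constant in Theorem~\ref{thm:B}.

\begin{proposition}[Sparse systems]\label{prop:sparse}
Suppose that every $z_i$ has at most $W\le X$ nonzero entries. Let $0<\epsilon\le1$ satisfy $(1+\epsilon)\rho\le1$, and put $m=\lceil(1+\epsilon)\rho W\rceil$. Then
\[
M\le\frac{2\Lambda W}{\epsilon\rho}\Big(\frac{6eX}{\sqrt\epsilon\,W}\Big)^m .
\]
\end{proposition}

\begin{IEEEproof}
Choose a set $U_i\supseteq\supp z_i$ of size $W$. Call an $m$-set \emph{good for $i$} if $z_i$ has mass at least $m/W$ on it. Following Katona's cycle method~\cite{Kat}, arrange $U_i$ around a circle in uniformly random order. The $W$ arcs of length $m$ have average mass $m/W$, so at least one is good. Each arc is a uniform $m$-subset of $U_i$. Hence at least $\binom Wm/W$ sets are good for $i$.

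Since $m/W\ge(1+\epsilon)\rho$, Lemma~\ref{lem:cap} bounds the number of indices for which a given set is good. Counting pairs gives
\[
\frac MW\binom Wm\le\binom Xm\frac{2\Lambda}{\epsilon\rho}\Big(\frac6{\sqrt\epsilon}\Big)^m,
\]
and~\eqref{eq:binom} completes the proof.
\end{IEEEproof}

\begin{proposition}[Spread-out systems]\label{prop:flat}
Let $1\le r\le W\le X$ be integers and let $0\le\eta<1$. Suppose that every $z_i$ has mass at most $\eta$ on its $W$ largest entries, and that
$\gamma:=2(1-\eta)\sqrt{r/X}-\rho>0$. Then
\[
M\le\frac\Lambda\gamma\Big(\frac{eX}W\Big)^r .
\]
\end{proposition}

\begin{IEEEproof}
Let $U_i$ index $W$ largest entries of $z_i$, and let $b_i$ be the smallest of them. The entries outside $U_i$ are at most $b_i$ and have mass at least $1-\eta$. So $b_i>0$ and $\sum_{x\notin U_i}z_i(x)\ge(1-\eta)/b_i$.

Fix an $r$-set $S$ and put $I=\{i:S\subseteq U_i\}$. Bound the coordinates in $S$ directly, and apply Cauchy--Schwarz to those outside $S$. This gives
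\begin{align*}
\Big\|\sum_{i\in I}z_i\Big\|^2
&\ge r\Big(\sum_{i\in I}b_i\Big)^2+\frac{(1-\eta)^2}X\Big(\sum_{i\in I}\frac1{b_i}\Big)^2\\
&\ge2(1-\eta)\sqrt{\frac rX}\Big(\sum_{i\in I}b_i\Big)\Big(\sum_{i\in I}\frac1{b_i}\Big)
\ge(\rho+\gamma)|I|^2 .
\end{align*}
By~\eqref{eq:sys}, $|I|\le\Lambda/\gamma$. Therefore $M\binom Wr\le\binom Xr\Lambda/\gamma$, and~\eqref{eq:binom} applies.
\end{IEEEproof}

\section{Construction of IDF Codes}\label{sec:con}

\subsection{The tag phase}

The following lemma extends the random coding step of~\cite{SD}. The analysis is the multiplicative Chernoff argument also used in~\cite{MdW}. The factor $(1-\lambda_1)^2$ in~\eqref{eq:theta} arises because both the encoder and the decoder discard some of the received sequences.

\begin{lemma}\label{lem:tag}
Fix $0\le k\le l-1$ and $0<\epsilon\le1$. There is $c_0>0$ such that the following holds for large $n$. Consider $M$ $B$-encoders for the first $k+1$ blocks, and let $P_i$ be the law of $y=(\vy^{(1)},\dots,\vy^{(k+1)})$ under the $i$-th. Suppose that $0<\rho\le1$ and
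\[
P_i(y)\le\xi\ \text{ for all }i,y,\qquad
P_i(\supp P_j)\le\rho\ \text{ for }i\ne j,\qquad
\ln(MN^l)\le c_0\rho\theta_k/\xi .
\]
Then $M_B\big((1+\epsilon)\rho\theta_k\big)\ge M\max\{1,N^{l-1-k}-1\}$.
\end{lemma}

\begin{IEEEproof}
Put $D=N^{l-1-k}$ and $\lambda'=\lambda_1/(1+\delta)$, where $\delta>0$ is a small constant.

First let $k\le l-2$. Identify the $D$ type sequences of the remaining blocks with $\mathbb Z_{D-1}\cup\{\bot\}$. Independently for all $i$ and $y$, let $\phi_i(y)=\bot$ with probability $\lambda'$, and otherwise let $\phi_i(y)$ be uniform in $\mathbb Z_{D-1}$. The messages are the pairs $(i,d)\in[M]\times\mathbb Z_{D-1}$. To send $(i,d)$, run encoder $i$, observe $y$, and transmit the tag $\phi_i(y)+d$, where $\bot+d=\bot$. This is again a $B$-encoder. Decoder $(j,d')$ accepts if $y\in\supp P_j$, $\phi_j(y)\ne\bot$, and the received tag is $\phi_j(y)+d'$.

The missed detection probability of $(i,d)$ is $P_i\{y:\phi_i(y)=\bot\}$, which has mean $\lambda'$. Distinct messages with the same $i$ are never confused. For $i\ne j$, the false alarm probability is
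\[
\sum_{y\in\supp P_j}P_i(y)\,\mathbf 1\{\phi_i(y)+d=\phi_j(y)+d'\ne\bot\},
\]
which has mean at most $\rho(1-\lambda')^2/(D-1)$.

If $k=l-1$, no tag is sent and the message set is $[M]$. Choose $\phi_j(y)\in\{\bot,0\}$ independently, with probability $\lambda'$ for $\bot$. Decoder $j$ accepts if $y\in\supp P_j$ and $\phi_j(y)\ne\bot$. The two means are now $\lambda'$ and at most $\rho(1-\lambda')$.

In both cases, for small $\delta$ and large $n$, each false alarm probability has mean at most $(1+\epsilon/3)\rho\theta_k$. Every error probability is a sum $Z$ of independent variables with values in $[0,\xi]$. If $\mathbb EZ\le\mu$ and $0<v\le1$, the Chernoff bound gives
\[
\mathbb P\big(Z>(1+v)\mu\big)\le e^{-v^2\mu/(3\xi)}.
\]
Use $v=\epsilon/3$ for false alarms and $v=\delta$ for missed detections. The latter never occur if $\lambda_1=0$. Since $\rho\theta_k\le1$, each required error bound fails with probability at most $e^{-3c_0\rho\theta_k/\xi}\le(MN^l)^{-3}$, for a suitable $c_0=c_0(\epsilon,\lambda_1)>0$. There are at most $(MN^l)^2$ such bounds, so some choice of the $\phi_i$ satisfies them all.
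\end{IEEEproof}

\subsection{From error-correcting codes to IDF codes}

A code of length $L$ has \emph{agreement at most $\rho$} if any two distinct codewords agree in at most $\rho L$ positions.

\begin{lemma}\label{lem:lift}
Fix $0\le k\le l-1$ and $0<\epsilon<1$. There is $\kappa>0$ such that, for large $n$ and every $B$ with $\kappa A\ge1$, some integer $L\in[(1-\epsilon)BT^k,BT^k]$ has the following property. Let $N^{-2}\le\rho<1$. If a code of length $L$ over at most $\kappa A$ symbols has $M$ words and agreement at most $\rho$, then $M_B\big((1+\epsilon)\rho\theta_k\big)\ge M$.
\end{lemma}

\begin{IEEEproof}
Choose $\delta>0$ with $(1-\delta)^k\ge1-\epsilon$ and $(1+\delta)(1-\delta)^{-k}\le1+\epsilon$. Let $\cG$ be the set of types with $|\cT_t|\ge(1-\delta)T$, and put $J=\lceil B/|\cG|^k\rceil$. By (T1) and~\eqref{eq:A}, $J\le(1+c_\delta^{-k})N/A$. Take $\kappa=1/(2+2c_\delta^{-k})$, so that $J\kappa A\le N/2$. By (T2), there are disjoint sets $\Sigma_1,\dots,\Sigma_J$ of large types, each of size $\lfloor\kappa A\rfloor$. Embed the code alphabet in each of them.

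Choose $B$ distinct \emph{seeds} $(t_1,\dots,t_k,v)\in\cG^k\times[J]$. A \emph{position} is a seed together with a prefix in $\cT_{t_1}\times\dots\times\cT_{t_k}$. Let $L$ be the number of positions. It lies in the required interval.

The encoder draws a uniform seed and transmits $\vx_{t_1},\dots,\vx_{t_k}$. Through the feedback it learns the position. In block $k+1$ it transmits the type in $\Sigma_v$ that represents the symbol of its codeword at this position. The first $k+1$ received blocks determine both the position and the symbol.

Each position has probability at most $(1-\delta)^{-k}/L$. Hence, for $i\ne j$,
\[
P_i(\supp P_j)\le\bar\rho:=\min\{1,(1-\delta)^{-k}\rho\},\qquad
P_i(y)\le\xi:=\frac{(1-\delta)^{-k}}{LN^{l+2}} .
\]
Now $\bar\rho\,\theta_k/\xi=\Omega(LN)$, whereas $\ln(MN^l)\le(L+l)\ln N$. Lemma~\ref{lem:tag}, applied with $\delta$ and $\bar\rho$, proves the claim.
\end{IEEEproof}

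\subsection{Two families of codes}

\begin{lemma}\label{lem:codes}
Let $0<\rho<1$. There are codes of length $L$ with agreement at most $\rho$ and the following sizes $M$.
\begin{enumerate}[(i)]
\item Over $a\ge e/\rho$ symbols, $\log M\ge\rho L\log(\rho a/e)$.
\item Over $p^2$ symbols, where $p$ is prime and $L\ge p^2$, $\log M\ge\big(\rho-\frac3{p-1}\big)L\log p^2$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Part (i) is Gilbert's bound. A uniform word agrees with a given word in more than $\rho L$ positions with probability at most $(e/(\rho a))^{\rho L}$, and we choose codewords greedily.

Part (ii) is a finite-length form of the Tsfasman--Vl\u{a}du\c{t}--Zink bound. We use the following result of~\cite{Ihara,TVZ}; see also~\cite[Ch.~4.1]{TV}. For distinct primes $p$ and $\nu$, the modular curve $X_0(\nu)$ reduces to a smooth, projective, geometrically irreducible curve over $\mathbb F_{p^2}$. It has genus $g\le(\nu+1)/12$ and at least $(p-1)(\nu+1)/12$ rational points.

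By Bertrand's postulate, choose a prime $\nu$ with
\[
\frac{12(L+1)}{p-1}\le\nu\le\frac{24(L+1)}{p-1}+2 .
\]
As $L\ge p^2$, we have $\nu>p$ and $g\le3L/(p-1)$. The curve has at least $L+1$ rational points. Consider the functions whose only pole is at one of these points and has order at most $\lfloor\rho L\rfloor$. By the Riemann--Roch theorem, they form a space of dimension at least $\lfloor\rho L\rfloor+1-g\ge\rho L-g$. A nonzero function in this space has at most $\rho L$ zeros. Evaluating at $L$ other rational points gives the code.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:B}}\label{sec:p1}

The hypotheses imply that $A\to\infty$. They also give $\rho\ge1/N$ and $B\le NG^k$ for large $n$. Put $W=BT^k$. Since $k\ge1$, the quantity $\rho W$ is exponentially large in $n$.

\subsection{Proof of Theorem~\ref{thm:B}(i) (converse)}

Fix $\epsilon\in(0,1)$ such that $(1+\epsilon)\rho\le1$ for large $n$. Apply Lemma~\ref{lem:vec} to an optimal code. A strategy reaches at most $T^k$ prefixes, and one node for each of them. So every $z_i$ has at most $W$ nonzero entries. We claim that the messages can be split into at most $N^{kBT^{k-1}}$ groups such that, in each group, all supports lie in a common set of $AW$ nodes.

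If $B\ge G^k$, then $AW=Nq^{nk}$ and one group suffices. Otherwise $A=N$, and we group the messages by the set of prefixes that their encoders reach. For one strategy, this set is determined by the types chosen at the reachable histories of fewer than $k$ blocks. There are at most $1+T+\dots+T^{k-1}\le kT^{k-1}$ such histories. For $B$ strategies there are therefore at most $N^{kBT^{k-1}}$ possible sets. Each set has at most $W$ prefixes, which belong to at most $NW$ nodes. This proves the claim.

Apply Proposition~\ref{prop:sparse} to each group, with $X=AW$ and $\Lambda=1/\theta_k$. We obtain
\[
\log M_B(\rho\theta_k)\le kBT^{k-1}\log N+\log\frac{2W}{\epsilon\rho\theta_k}
+\big\lceil(1+\epsilon)\rho W\big\rceil\log\frac{6eA}{\sqrt\epsilon}.
\]
The first term is $o(\rho W)$, because $T$ is exponential in $n$. The second is $O(n)=o(\rho W)$. The third is $(1+\epsilon+o(1))\rho W\log A$. Letting $\epsilon\to0$ proves (i).

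\subsection{Proof of Theorem~\ref{thm:B}(ii) and (iii) (achievability)}

Fix $\epsilon\in(0,1)$. Take $\kappa$ and $L$ from Lemma~\ref{lem:lift}, and put $\rho'=\rho/(1+\epsilon)\ge N^{-2}$. Lemma~\ref{lem:codes}(i) with $a=\lfloor\kappa A\rfloor$ gives
\[
\log M_B(\rho\theta_k)\ge\rho'L\log\frac{\rho'a}e\ge\Big(\frac{1-\epsilon}{1+\epsilon}-o(1)\Big)\rho W\log(\rho A).
\]

If $\rho\sqrt A\to\infty$, choose instead a prime $p$ with $\sqrt{\kappa A}/2\le p\le\sqrt{\kappa A}$. Then $3/(p-1)=o(\rho')$ and $\log p^2\sim\log A$, and $L\ge p^2$ for large $n$. Lemma~\ref{lem:codes}(ii) gives
\[
\log M_B(\rho\theta_k)\ge\Big(\frac{1-\epsilon}{1+\epsilon}-o(1)\Big)\rho W\log A .
\]
Letting $\epsilon\to0$ proves (ii) and, together with (i), also (iii).

\section{Proof of Theorem~\ref{thm:inf}}\label{sec:p2}

\subsection{Proof of Theorem~\ref{thm:inf}(i) (achievability)}

Take $\kappa$ from Lemma~\ref{lem:lift} with $\epsilon=1/2$, and put $B=\lfloor\kappa\rho NG^k/13\rfloor$. Since $\rho N\to\infty$, we have $B\to\infty$, and $\kappa A\ge13/\rho$ for large $n$. So $a=\lfloor\kappa A\rfloor\ge12/\rho$. Lemma~\ref{lem:codes}(i) gives a code with agreement at most $\rho/2$ and
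\[
\log M\ge\frac{\rho L}2\log\frac6e\ge\frac{\rho BT^k}4=\Omega(\rho^2Nq^{nk}).
\]
By Lemma~\ref{lem:lift}, $M_\infty(\rho\theta_k)\ge M$.

\subsection{Proof of Theorem~\ref{thm:inf}(ii) (converse)}

Lemma~\ref{lem:vec} gives a $(\rho,\Lambda)$ system with $X=Nq^{nk}$ and $\log(\Lambda/\rho)=O(\log N)$. If $\rho>1/4$, apply Lemma~\ref{lem:cap} to the set of all coordinates, with a fixed $\epsilon$ such that $(1+\epsilon)\rho\le1$. This gives $\log M=O(X)$, as required.

Now let $\rho\le1/4$. Put $r=\lceil4\rho^2X\rceil\le X$ and $W=r\lfloor1/(4\rho)\rfloor\ge r$. Remove the vectors that have mass at least $2\rho$ on some $r$-set. By Lemma~\ref{lem:cap} with $\epsilon=1$, there are at most $\frac{2\Lambda}\rho6^r\binom Xr$ of them.

Every remaining vector has mass at most $1/2$ on every set of at most $W$ coordinates. In particular, $W<X$ if any vector remains. Proposition~\ref{prop:flat} then applies with $\eta=1/2$ and $\gamma\ge\rho$. Adding the two counts,
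\[
M\le\frac{3\Lambda}\rho\Big(\frac{6eX}r\Big)^r\le\frac{3\Lambda}\rho\Big(\frac5{\rho^2}\Big)^r .
\]
Since $\rho^2X\to\infty$, we get $\log M=O\big(\rho^2X\log(2/\rho)+\log N\big)$. The term $\log N$ can be absorbed, because either $\log(1/\rho)\ge\frac14\log N$ or $\rho^2X\ge\sqrt N$.

\section{Proof of Theorem~\ref{thm:thr}}\label{sec:p3}

\subsection{Proof of Theorem~\ref{thm:thr}(i) and (ii)}

For $\rho<1$, part (i) is a case of Theorem~\ref{thm:inf}. For $\rho>1$, let all encoders transmit the same vector, from a class of size $T$, in each of the first $k+1$ blocks. Apply Lemma~\ref{lem:tag} with overlap $1$, $\epsilon=\min\{1,\rho-1\}$, $\xi=T^{-(k+1)}$ and
\[
M=\big\lfloor N^{-l}\exp(c_0\theta_kT^{k+1})\big\rfloor .
\]
This proves (i).

For (ii), apply Lemma~\ref{lem:vec} with $k=0$. A deterministic encoder reaches one node, so each $z_i$ is a standard basis vector of $\mathbb R^N$. If $m$ messages share a vector, then~\eqref{eq:sys} gives $m^2\le m/\theta_0+\rho m^2$. Hence
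\[
N^l\le M_1(\rho\theta_0)\le\frac N{(1-\rho)\theta_0}=O(N^l).
\]

\subsection{Proof of Theorem~\ref{thm:thr}(iii)}

\emph{Converse.} Lemma~\ref{lem:vec} with $k=0$ gives a $(\rho,\Lambda)$ system in $\mathbb R^N$, where $\rho=c/\sqrt N$ and $\Lambda=\Theta(N^{l-1})$. Fix $\eta\in(0,1)$ with $2(1-\eta)\sqrt r>c$.

Call an entry \emph{heavy} if $z_i(x)^2>2\rho$. Fix a coordinate $x$, and let $s_x$ be the sum of the squares of the heavy entries at $x$. In~\eqref{eq:sys}, take $\omega_i=z_i(x)$ if that entry is heavy, and $\omega_i=0$ otherwise. Then $\sum_i\omega_i\le s_x/\sqrt{2\rho}$. Keeping only the coordinate $x$ on the left of~\eqref{eq:sys} gives $s_x^2\le\Lambda s_x+s_x^2/2$, so $s_x\le2\Lambda$. Summing over $x$, at most $4\Lambda N/\eta$ vectors have mass more than $\eta/2$ on their heavy entries.

Put $W=\lfloor\eta/(4\rho)\rfloor=\Theta(\sqrt N)$. Every other vector has mass at most $\eta/2+2\rho W\le\eta$ on its $W$ largest entries. Proposition~\ref{prop:flat} applies with $\gamma=\Theta(N^{-1/2})$, and so
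\[
M\le\frac{4\Lambda N}\eta+\frac\Lambda\gamma\Big(\frac{eN}W\Big)^r=O\big(N^{l+(r-1)/2}\big).
\]

\emph{Achievability.} Let $p$ be the largest prime such that there are at least $p^2$ large types. By (T2) and the prime number theorem, $p\sim\sqrt N$. Identify $\mathbb F_p^2$ with a set of large types. For each of the $p^{r+1}$ polynomials over $\mathbb F_p$ of degree at most $r$, let the first block carry a uniform point of its graph. Two graphs share at most $r$ points.

Apply Lemma~\ref{lem:tag} with $k=0$, overlap $r/p$ and $\xi=N^{-l-2}$. Its last hypothesis holds because $(r/p)\theta_0/\xi=\Omega(N^2)$. We obtain $p^{r+1}(N^{l-1}-1)$ messages with Type-II error at most $(1+\epsilon)r\theta_0/p$. If $c>r$, this error is at most $\lambda_2$ for small $\epsilon$ and large $n$.

The three displayed cases follow by taking $r=1,2,3$ and using $M_\infty\ge N^l$.

\section{Proof of Theorem~\ref{thm:max}}\label{sec:p4}

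Take $k=l-1$ and write a node as $(y,t)$, where $y$ is a prefix. A \emph{profile} is a function $a$ on the nodes with $a(y,t)\in\{0,1/|\cT_t|,\dots,1\}$. There are $2^{Vq^{n(l-1)}}$ profiles. By~\eqref{eq:last}, a decoder acts only through its profile, and every profile is realized by some decoding set. If decoders $i\ne j$ have the same profile, then $\lambda_{i\to j}=\lambda_{i\to i}$, which forces $\lambda_1+\lambda_2\ge1$. This proves the upper bound.

For the lower bound we use Behrend's device of selecting grid points on a sphere~\cite{Beh}. Number the types so that $|\cT_1|=1$. Keep the $2^{(V-1)q^{n(l-1)}}$ profiles with $a(y,1)=0$ for all $y$, and put
\[
\tilde a(y,t)=a(y,t)-\frac1N\sum_{t'}a(y,t')\in[-1,1].
\]
Since $a(y,t)=\tilde a(y,t)-\tilde a(y,1)$, distinct profiles give distinct functions $\tilde a$.

The encoder for $a$ sends independent uniform symbols in the first $l-1$ blocks. After observing $y$, it sends type $t$ with probability $(1+\tilde a(y,t))/N$. The decoder for $a$ has profile $a$. Let $\avg$ denote the average over all nodes. Since $\sum_t\tilde a(y,t)=0$, equation~\eqref{eq:last} becomes
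\[
\lambda_{a\to b}=\avg(b)+\avg(\tilde a\,\tilde b).
\]
The values of a profile are multiples of $1/n!$, and there are $2^{O(n)}$ nodes. So the pair $(\avg(a),\avg(\tilde a^2))$ takes $2^{O(n\log n)}$ values. Keep only the profiles with the most frequent value $(\alpha,\beta)$. For distinct kept profiles $a$ and $b$,
\[
\lambda_{a\to a}=\alpha+\beta,\qquad
\lambda_{a\to b}=\alpha+\beta-\tfrac12\avg\big((\tilde a-\tilde b)^2\big)<\alpha+\beta .
\]
The resulting code has $\lambda_1+\lambda_2<1$ and $\log M\ge(V-1)q^{n(l-1)}-O(n\log n)$. This proves the lower bound, as $l\ge2$.

Finally, $\log(|\cT_t|+1)=nH(t)+O(\log n)$ uniformly in $t$, where $H(t)$ is the entropy of the type. The average of $H$ over the types is a Riemann sum for its mean over the probability simplex. That mean is
\[
-q(q-1)\int_0^1v(1-v)^{q-2}\log v\,dv=\Big(\frac12+\dots+\frac1q\Big)\log e .
\]
Together with $N\sim n^{q-1}/(q-1)!$, this gives the asymptotics of $V$.

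\section{Conclusion}\label{sec:end}

For a fixed number of blocks and fixed error probabilities, \eqref{eq:fixed} gives the leading term of $\log M$ for encoders that mix $o(N^{(l+1)/2})$ strategies. For a polynomially small Type-II error, we located the thresholds at $(1-\lambda_1)^2N^{-j}$, $1\le j<l$, and at $2(1-\lambda_1)^2N^{1/2-l}$. We also found the asymptotically best form of the counting converse in~\cite{SD}.

Three questions remain open. The first is the leading constant in Theorem~\ref{thm:B} when $\rho\sqrt A$ stays bounded. The second is the leading constant for unrestricted encoders, and with it the factor $\log(2/\rho)$ in Theorem~\ref{thm:inf}; the same factor separates the bounds of~\cite{Alon} and~\cite{MdW}. The third is the order of $M_\infty$ for the values of $c$ not covered by the display in Theorem~\ref{thm:thr}(iii).

\begin{thebibliography}{99}
\bibitem{AD} R. Ahlswede and G. Dueck, ``Identification via channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, pp.~15--29, 1989.
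\bibitem{ADf} R. Ahlswede and G. Dueck, ``Identification in the presence of feedback---a discovery of new capacity formulas,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, pp.~30--36, 1989.
\bibitem{SD} A. Sarkar and B. K. Dey, ``Identification over permutation channels,'' arXiv:2405.09309, 2024.
\bibitem{VW} S. Verd\'u and V. K. Wei, ``Explicit construction of optimal constant-weight codes for identification via channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, pp.~30--36, 1993.
\bibitem{BJKS} J. Bierbrauer, T. Johansson, G. Kabatianskii, and B. Smeets, ``On families of hash functions via geometric codes and concatenation,'' in \emph{Proc. CRYPTO '93}, pp.~331--342.
\bibitem{GKSS} O. G\"unl\"u, J. Kliewer, R. F. Schaefer, and V. Sidorenko, ``Doubly-exponential identification via channels: Code constructions and bounds,'' arXiv:2106.13495, 2021.
\bibitem{vL} J. H. van Lint, \emph{Introduction to Coding Theory}, 3rd ed. Springer, 1999.
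\bibitem{MDJ} M. A. Mross, C. Deppe, and E. A. Jorswieck, ``The second-order coding rate of identification with noiseless feedback,'' arXiv:2611.41107, 2026.
\bibitem{SDn} A. Sarkar and B. K. Dey, ``Identification over noisy permutation channels,'' arXiv:2412.11091, 2024.
\bibitem{Alon} N. Alon, ``Perturbed identity matrices have high rank: Proof and applications,'' \emph{Combin. Probab. Comput.}, vol.~18, pp.~3--15, 2009.
\bibitem{MdW} N. S. Mande and R. de Wolf, ``Tight bounds for the randomized and quantum communication complexities of equality with small error,'' arXiv:2107.11806, 2021 (later version with O. Lalonde).
\bibitem{HL} X. Huang and H. Liu, ``The asymptotic Erd\H{o}s--Frankl--F\"uredi cover-free conjecture,'' arXiv:2610.22021, 2026.
\bibitem{HZ} Y. Hu and L. Zhang, ``A proof of the strong Erd\H{o}s--Frankl--F\"uredi cover-free conjecture,'' arXiv:2610.24442, 2026.
\bibitem{BYJKS} Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, ``An information statistics approach to data stream and communication complexity,'' \emph{J. Comput. Syst. Sci.}, vol.~68, pp.~702--732, 2004.
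\bibitem{Kat} G. O. H. Katona, ``A simple proof of the Erd\H{o}s--Chao Ko--Rado theorem,'' \emph{J. Combin. Theory Ser. B}, vol.~13, pp.~183--184, 1972.
\bibitem{Ihara} Y. Ihara, ``Some remarks on the number of rational points of algebraic curves over finite fields,'' \emph{J. Fac. Sci. Univ. Tokyo Sect. IA Math.}, vol.~28, pp.~721--724, 1981.
\bibitem{TVZ} M. A. Tsfasman, S. G. Vl\u{a}du\c{t}, and Th. Zink, ``Modular curves, Shimura curves, and Goppa codes, better than Varshamov--Gilbert bound,'' \emph{Math. Nachr.}, vol.~109, pp.~21--28, 1982.
\bibitem{TV} M. A. Tsfasman and S. G. Vl\u{a}du\c{t}, \emph{Algebraic-Geometric Codes}. Kluwer, 1991.
\bibitem{Beh} F. A. Behrend, ``On sets of integers which contain no three terms in arithmetical progression,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~32, pp.~331--332, 1946.
\end{thebibliography}

\end{document}
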